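# The Number of Arcs in Strictly Convex Continuous Time Problems with a Common Growth Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of pieces of the optimal solution of a strictly convex linear-quadratic continuous time problem with constant data. We assume that each row of the kernel is either zero or $\kappa$ times the corresponding row of the constraint matrix, with one $\kappa\neq0$ for all rows. If the problem is feasible, its solution consists of arcs $\alpha+\beta e^{\kappa t}$. Their number is bounded in terms of $|\kappa|T$ and the dimensions alone, with no constraint qualification and no bound on the conditioning of the cost. For the constraints $0\le x(t)\le c+\kappa\int_0^tx$ in $\mathbb R^N$, with $\kappa>0$ and $c>0$, the largest number of arcs lies between $3^{N-1}$ and $\lceil16\kappa T\rceil3^N$. Among solutions bounded away from zero it is exactly $2^N$, for every horizon. For a general kernel, no bound independent of the data exists.

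**Key Words.** Linear-quadratic problems, continuous time optimization, discrete approximation, active sets, number of switchings

## 1. Introduction

We study the shape of the optimal solution of the problem

$$
\begin{array}{ll}
\text{Minimize} & J(x)=\displaystyle\int_0^T f(x(t))\,dt,\qquad f(x)=\tfrac12x'Qx+a'x,\\[2mm]
\text{Subject to} & Bx(t)-K\displaystyle\int_0^tx(s)\,ds\le c,\qquad x(t)\ge0.
\end{array}\tag{P}
$$

The data are constant, $Q$ is positive definite, $B$ and $K$ are $m\times N$ matrices, and $x\in L^2([0,T];\mathbb R^N)$.

Andreani, Gonçalves and Silva [2] discretize such problems by the trapezoidal rule. They use the discrete solutions to guess closed formulas, which they then confirm by the Karush-Kuhn-Tucker (KKT) conditions. All their numerical examples have $N=2$, $B=I$ and $K=2I$, and the formulas consist of a few pieces $\alpha+\beta e^{2t}$. We ask how many pieces this procedure may have to find in dimension $N$. In particular, can the number be made arbitrarily large, in a fixed dimension, by choosing the cost badly?

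We show that it cannot, provided that each row of $K$ is zero or $\kappa$ times the corresponding row of $B$. If (P) is feasible, its solution then has at most $\lceil16|\kappa|T\rceil2^{m+N}$ arcs. For $B=I$, $K=\kappa I$, $\kappa>0$ and $c>0$, the worst case has order $3^N$ when $\kappa T$ is fixed. It is exactly $2^N$ among solutions bounded away from zero. With $B=I$ and a fixed nonnegative $7\times7$ kernel of another form, the number of switchings is unbounded.

The upper bounds come from a property of the trapezoidal problems. During a time $1/(16|\kappa|)$, their solutions never return to an active set that they have left.

Finitely many breakpoints are known to suffice for separated continuous linear programs; see Anderson, Nash and Perold [1], Pullan [6] and Weiss [11]. In those programs a constraint bounds either $x$ or its integral, whereas ours couple the two. For general constant coefficient problems, infinitely many junctions can occur, as Robbins [7] showed. Work on the approximation of continuous time quadratic programs, such as [2, 12], concerns convergence and error bounds.

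The closest results are the bounds on switchings of piecewise analytic and piecewise affine differential equations, due to Sussmann [10], Shen and Pang [9] and Shen [8]. They concern a fixed system, or system parameters in a bounded set. When $B=I$, $K=\kappa I$ and $c>0$, the KKT conditions form a piecewise affine differential equation, but its coefficients blow up as $Q$ degenerates. Our bounds are explicit and uniform over all $Q$, and they also cover dependent constraints. The uniformity lets us pass to the limit and include linear costs.

Two ideas come from finite dimensional parametric programming. There, an active set cannot recur along a line of parameters, because critical regions are convex. Our Section 3 is a substitute for that argument when the parameters are driven by the solution itself. Exponentially long paths are also known in that setting [3, 4, 5], and our first two examples use folding constructions of the same kind.

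A prime denotes transposition and $x\cdot y=x'y$. Vector inequalities are componentwise, and constraints on functions hold almost everywhere.

Section 2 contains the hypotheses and the discretization. Section 3 treats the active sets of the discrete problems, and Section 4 passes to the limit. The lower bounds are in Section 5, and Section 6 lists what remains open.

## 2. The Problem and its Discretization

We assume that

**(H1)** the data are constant, $Q$ is symmetric positive definite, and (P) is feasible;

**(H2)** there is $\kappa\ne0$ such that each row of $K$ is zero or $\kappa$ times the corresponding row of $B$.

Under (H1) there is a unique optimal solution. Under (H2) the constraints can be written as

$$
Dx(t)-\kappa D\int_0^tx\le b,\qquad Ax(t)\le d. \tag{1}
$$

We call the first group *dynamic* and the second *static*. The static group consists of $x\ge0$ and the rows on which $K$ vanishes. We shall also use the problem obtained by deleting this group. By the *box case* we mean $B=I$, $K=\kappa I$, $\kappa>0$, $c>0$. We put

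$$q=\lceil16|\kappa|T\rceil.$$

An *arc* of $x$ is an open interval on which $x(t)=\alpha+\beta e^{\kappa t}$ for some vectors $\alpha,\beta$. Let $\nu(x)$ be the least number of arcs that cover all but finitely many points of $[0,T]$.

On an arc of a feasible $x$, the dynamic slacks are affine in $t$ and the static slacks are affine in $e^{\kappa t}$. Since they are nonnegative, the set of active constraints is constant on each arc.

Take an integer $n>|\kappa|T/2$, and put $h=T/n$ and $t_i=ih$. Let $\omega_0=\omega_n=1/2$, and $\omega_i=1$ otherwise. The discrete problem of [2, Section 2], after a scaling of its first and last rows, is

$$
\begin{array}{ll}
\text{Minimize}& h\sum_{i=0}^n\omega_if(x_i)\\[1mm]
\text{Subject to}& Dx_i-\kappa Dy_i\le b,\quad Ax_i\le d\qquad(0\le i\le n),
\end{array}\tag{P$_n$}
$$

where $y_0=hx_0/2$ and $y_i=h(x_0/2+x_1+\dots+x_{i-1}+x_i/2)$ for $i\ge1$. Write

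$$
\theta=\frac{\kappa h}2,\qquad\rho=\frac{1+\theta}{1-\theta},
$$
$$
u_i=Dx_i,\qquad z_i=b+\kappa Dy_i,\qquad s_i=z_i-u_i,\qquad e_i=d-Ax_i.
$$

Thus $Y_i=(s_i,e_i)\ge0$ is the vector of slacks. The *active set* at node $i$ is the set of its zero components. The nodes $1,\dots,n-1$ are called *interior*.

**Proposition 2.1.** *Let $(x_i)$ solve (P$_n$). There are $\Lambda_i=(w_i,\mu_i)\ge0$ and vectors $p_i$ such that, at the interior nodes, $Y_i\cdot\Lambda_i=0$ and*

$$
Qx_i+a+D'(w_i-p_i)+A'\mu_i=0. \tag{2}
$$

*Moreover, for $1\le i\le n-2$,*

$$
z_{i+1}-z_i=\theta(u_i+u_{i+1}),\qquad p_{i+1}-p_i=-\theta(w_i+w_{i+1}). \tag{3}
$$

**Proof.** The constraints are linear, so KKT multipliers exist. Write them as $h\omega_i\Lambda_i$ and put $p_i=\kappa h\big(w_i/2+\sum_{r>i}\omega_rw_r\big)$. Stationarity with respect to $x_i$ is (2), and (3) follows from the definitions. $\square$

## 3. Active Sets of the Discrete Problems

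Fix two interior nodes with the same active set, $\ell\ge2$ steps apart. Renumber them $0$ and $\ell$. In the next three lemmas all indices lie between these two. Complementarity gives

$$
Y_i\cdot\Lambda_r=0\qquad(i,r\in\{0,\ell\}). \tag{4}
$$

We compare the solution with interpolants of its end values, using a different interpolation for different variables. Let $L$, $E$ and $S$ denote interpolation at $0$ and $\ell$ in the spaces

$$
\operatorname{span}\{1,i\},\qquad\operatorname{span}\{1,\rho^i\},\qquad\operatorname{span}\{\rho^i,\rho^{-i}\},
$$

respectively. The weights of the value at $\ell$ are

$$
\tau_i=\frac i\ell,\qquad\sigma_i=\frac{\rho^i-1}{\rho^\ell-1},\qquad\frac{\sinh(i\log\rho)}{\sinh(\ell\log\rho)}.
$$

The weights of the value at $0$ are $1-\tau_i$, $1-\sigma_i$ and $\sinh((\ell-i)\log\rho)/\sinh(\ell\log\rho)$. All weights lie in $[0,1]$, and they are positive for $0<i<\ell$. Define

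$$
\tilde x=Ex,\quad\tilde u=Eu,\quad\tilde e=Ee,\quad\tilde\mu=E\mu,\quad\tilde s=Ls,\quad\tilde w=Sw,
$$
$$
\tilde z=\tilde u+\tilde s,\qquad\tilde p=\tilde w+E(p-w).
$$

Write $\delta x=x-\tilde x$, and likewise for the other variables. All these differences vanish at $0$ and $\ell$. The vectors $\tilde Y=(\tilde s,\tilde e)$ and $\tilde\Lambda=(\tilde w,\tilde\mu)$ are nonnegative, and (4) gives $\tilde Y_i\cdot\tilde\Lambda_r=0$ for all $i,r$. Finally, set

$$
(Vg)_i=\theta\sum_{r=0}^{i-1}(g_r+g_{r+1}),
$$
$$
G(i,r)=Y_i\cdot\Lambda_r\ge0,\qquad C(i,r)=Y_i\cdot\tilde\Lambda_r+\tilde Y_i\cdot\Lambda_r\ge0.
$$

**Lemma 3.1.** *We have*

$$
\delta z=(I-L)V\delta u,\qquad\delta p=-(I-E)V\delta w, \tag{5}
$$
$$
Q\,\delta x+D'(\delta w-\delta p)+A'\delta\mu=0, \tag{6}
$$

*and, for all $i,r$,*

$$
\delta x_i'Q\,\delta x_r+C(i,r)-G(i,r)=\delta u_i\cdot\delta p_r-\delta z_i\cdot\delta w_r. \tag{7}
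$$

**Proof.** The operator $V$ sends the sequences $1$, $\rho^i$, $\rho^{-i}$ to $2\theta i$, $\rho^i-1$, $1-\rho^{-i}$. Hence $\tilde z-V\tilde u$ is affine in $i$, and the components of $\tilde p+V\tilde w$ lie in $\operatorname{span}\{1,\rho^i\}$. By (3), the sequences $z-Vu$ and $p+Vw$ are constant. So $I-L$ annihilates $\delta z-V\delta u$, and $I-E$ annihilates $\delta p+V\delta w$. Since $L\delta z=0$ and $E\delta p=0$, we get (5).

Applying $I-E$ to (2) gives (6). Multiply (6) at node $r$ by $\delta x_i$, and use $D\delta x=\delta u=\delta z-\delta s$ and $A\delta x=-\delta e$. This gives

$$
\delta x_i'Q\,\delta x_r-\delta Y_i\cdot\delta\Lambda_r=\delta u_i\cdot\delta p_r-\delta z_i\cdot\delta w_r .
$$

Since $\delta Y_i\cdot\delta\Lambda_r=G(i,r)-C(i,r)$, this is (7). $\square$

The norms of $\delta x$ and $\delta w$ cannot be compared without reference to $Q$. The next proof therefore estimates only scalar products of a primal variable at one node with a dual variable at another.

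**Lemma 3.2.** *If $\lambda:=|\kappa|h\ell\le1/16$, then $\delta x=0$.*

**Proof.** Here $|\theta|\le1/64$, so

$$\ell|\log\rho|\le\frac{\lambda}{1-|\theta|}\le\frac4{63}.$$

Put $R=1.1$, which exceeds $e^{4/63}$. Each weight of $E$ or $S$ lies between $R^{-1}$ and $R$ times the corresponding weight of $L$. For $E$, this follows from $\sigma_i=\sum_{r<i}\rho^r/\sum_{r<\ell}\rho^r$. For $S$, it follows from the monotonicity of $(\sinh t)/t$ and the bounds $t\le\sinh t\le te^t$ for $t>0$.

Let $\pi_i=\tau_i(1-\tau_i)\le1/4$. For all $i,r$, we obtain

$$
\tilde\Lambda_r\le\Lambda_0+\Lambda_\ell,\qquad\tilde\Lambda_i\ge R^{-1}\pi_i(\Lambda_0+\Lambda_\ell), \tag{8}
$$

and the same inequalities hold for $Y$.

If $g$ is a scalar sequence with $|g_i|\le1$, then $|(Vg)_i-(Vg)_r|\le\lambda|\tau_i-\tau_r|$. Therefore

$$
|((I-L)Vg)_i|\le2\lambda\pi_i,
$$
$$
|((I-E)Vg)_i|\le\lambda[(1-\sigma_i)\tau_i+\sigma_i(1-\tau_i)]\le2R\lambda\pi_i.
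$$

Define

$$\Gamma=\max_{i,r}|\delta u_i\cdot\delta w_r|.$$

Apply the preceding bounds to $\delta u_i\cdot\delta w_r$, as a sequence in $i$ and as a sequence in $r$, respectively. By (5),

$$
|\delta z_i\cdot\delta w_r|\le2\lambda\pi_i\Gamma,\qquad|\delta u_i\cdot\delta p_r|\le2R\lambda\pi_r\Gamma. \tag{9}
$$

We first use (7) with $r=i$. Since $G(i,i)=0$,

$$
\delta x_i'Q\,\delta x_i+C(i,i)\le4R\lambda\pi_i\Gamma. \tag{10}
$$

By the Cauchy-Schwarz inequality, $|\delta x_i'Q\,\delta x_r|\le R\lambda\Gamma$ for all $i,r$. For $0<i<\ell$, (8) and (10) give

$$
Y_i\cdot\tilde\Lambda_r\le\frac R{\pi_i}\,Y_i\cdot\tilde\Lambda_i\le4R^2\lambda\Gamma.
$$

For $i\in\{0,\ell\}$ the left side is zero by (4). In the same way, $\tilde Y_i\cdot\Lambda_r\le4R^2\lambda\Gamma$. Hence

$$C(i,r)\le8R^2\lambda\Gamma .$$

Now use (7) for arbitrary $i,r$. By (9), its right side has absolute value at most $R\lambda\Gamma$. Thus

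$$
G(i,r)\le(8R^2+2R)\lambda\Gamma\le10R^2\lambda\Gamma.
$$

The product

$$\delta s_i\cdot\delta w_r=s_i\cdot w_r-(s_i\cdot\tilde w_r+\tilde s_i\cdot w_r)$$

is the difference of a number in $[0,G(i,r)]$ and a number in $[0,C(i,r)]$. So its absolute value is at most $10R^2\lambda\Gamma$. Since $\delta u=\delta z-\delta s$, this and (9) yield

$$
\Gamma\le\left(\tfrac12+10R^2\right)\lambda\Gamma\le\frac{12.6}{16}\,\Gamma.
$$

Hence $\Gamma=0$, and (10) gives $\delta x=0$. $\square$

**Lemma 3.3.** *If there are no static constraints, then $\delta x=0$ for every $\ell$.*

**Proof.** Put $\Pi=DQ^{-1}D'$ and $v=p-w$. By (2), $u-\Pi v$ is constant. By (3),

$$
s_{i+1}-s_i=(1+\theta)u_i-(1-\theta)u_{i+1}, \tag{11}
$$
$$
v_{i+1}-v_i=(1-\theta)w_i-(1+\theta)w_{i+1}.
$$

Writing $\Delta g_i=g_{i+1}-2g_i+g_{i-1}$, we deduce

$$
\Delta s_i=\Pi\big[(1-\theta^2)\Delta w_i-4\theta^2w_i\big]\qquad(0<i<\ell).
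$$

The left side vanishes for $\tilde s$, and the bracket vanishes for $\tilde w$. So $\delta s$ and $\delta w$ satisfy the same equation.

Let $\mathcal G$ be the inverse of $-\Delta$ with zero end values. It is a positive definite matrix acting on the node index, and

$$
\delta s=\Pi\big[(1-\theta^2)\delta w+4\theta^2\mathcal G\,\delta w\big].
$$

Since $\Pi$ is positive semidefinite,

$$
(1-\theta^2)\sum_i\delta w_i'\Pi\,\delta w_i\le\sum_i\delta w_i\cdot\delta s_i=-\sum_iC(i,i)\le0.
$$

Therefore $D'\delta w=0$. Then $D'\delta p=0$ by (5), and $\delta x=0$ by (6). $\square$

A *run* is a set of consecutive interior nodes that have the same active set and on which $x_i=\alpha+\beta\rho^i$ for some $\alpha,\beta$.

**Theorem 3.4.** *Let $Q$ be positive definite, let $n>|\kappa|T/2$, and let $(x_i)$ solve (P$_n$).*

*a) In any time interval of length at most $1/(16|\kappa|)$, the interior nodes with a given active set form a run. Hence the interior nodes split into at most $q\,2^{m+N}$ runs, and into at most $q\,3^N$ in the box case.*

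*b) If the static constraints are deleted, then all the interior nodes with a given active set form a run. Hence there are at most $2^m$ runs.*

**Proof.** Take the first and the last of the nodes in question. If they coincide or are adjacent, there is nothing to prove. Otherwise Lemma 3.2 or Lemma 3.3 gives $x=Ex$ between them. Then $e=Ee$, and $s=Ls$ by (11), which holds with or without static constraints. The interpolation weights are positive, so every intermediate node has the same active set as the two ends.

For the count in a), divide $[0,T]$ into $q$ equal intervals. In the box case $z_i\ge c>0$. Each coordinate of $x_i$ is then at its lower bound, at its upper bound, or strictly between them, and these cases are exclusive. This leaves $3^N$ active sets. $\square$

## 4. Convergence and Upper Bounds

**Lemma 4.1.** *Suppose that $X_n\to x$ weakly in $L^2$ and that $\varphi_n(t)\to e^{\kappa t}$ uniformly. Suppose that for each $n$ there are at most $M$ intervals, on each of which $X_n$ has the form $\alpha+\beta\varphi_n$, and that the measure of their union tends to $T$. Then $\nu(x)\le M$.*

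**Proof.** Pass to a subsequence along which the endpoints converge. The open limit intervals cover all but finitely many points. On a nondegenerate compact subinterval of one of them, the Gram matrix of $1,\varphi_n$ converges to a nonsingular matrix. The coefficients $\alpha,\beta$ therefore converge, and $x$ has the required form there. $\square$

**Theorem 4.2.** *Under (H1) and (H2), the optimal solution $x$ of (P) satisfies*

$$\nu(x)\le\lceil16|\kappa|T\rceil\,2^{m+N}.$$

*In the box case, $\nu(x)\le\lceil16\kappa T\rceil\,3^N$.*

**Proof.** Let $I_i=[t_i-h/2,t_i+h/2]\cap[0,T]$, which has length $h\omega_i$. Identify a grid vector with the step function $X$ having these cells. Its discrete cost is $J(X)$. Its $y_i$ is a convex combination of the values of $\int_0^tX$ at the two ends of $I_i$. Hence

$$
\Big|y_i-\int_0^tX\Big|\le\sqrt h\,\|X\|_{L^2}\qquad(t\in I_i). \tag{12}
$$

Let $\bar X_n$ consist of the cell averages of $x$. The integrals of $\bar X_n$ and $x$ agree at the ends of the cells, so its $y_i$ also lies within $\sqrt h\,\|x\|_{L^2}$ of $\int_0^tx$ for $t\in I_i$.

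Average (1) over $I_i$. We find that $\bar X_n$ is feasible for (P$_n$) once every component of $b$ is increased by $C_0\sqrt h$, with $C_0$ independent of $n$. Jensen's inequality gives $J(\bar X_n)\le J(x)$.

Let $X_n$ solve this relaxed discrete problem. Then $J(X_n)\le J(x)$, so $(X_n)$ is bounded in $L^2$. By (12), $X_n$ violates (1) by $O(\sqrt h)$. Every weak cluster point is thus feasible and has cost at most $J(x)$. By uniqueness, $X_n\to x$ weakly.

The relaxed problem still has constant data, and it is a box problem if (P) is. So Theorem 3.4 a) applies to it. The step function $\varphi_n$ equal to $\rho^i$ on $I_i$ converges uniformly to $e^{\kappa t}$, and Lemma 4.1 finishes the proof. $\square$

**Theorem 4.3.** *Assume (H1) and (H2). If the static slacks of the optimal solution $x$ are bounded away from zero, then $\nu(x)\le2^m$, for every $T$.*

**Proof.** Let $x^\circ$ solve the problem without static constraints. The preceding proof, with Theorem 3.4 b), gives $\nu(x^\circ)\le2^m$. In particular $x^\circ$ is bounded, and so is $x$ by Theorem 4.2. For small $\varepsilon>0$, the function $(1-\varepsilon)x+\varepsilon x^\circ$ is then feasible for (P), and its cost is at most $J(x)$. Uniqueness gives $x=x^\circ$. $\square$

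**Corollary 4.4.** *Let the data be constant and satisfy (H2), with $Q$ only positive semidefinite, possibly zero. If (P) has an optimal solution in $L^2$, then the optimal solution of least norm satisfies the bounds of Theorem 4.2.*

**Proof.** Let $x$ be that solution, and let $x_\varepsilon$ minimize $J+\varepsilon\|\cdot\|_{L^2}^2$ on the feasible set. Then $\|x_\varepsilon\|\le\|x\|$ and $J(x_\varepsilon)\le J(x)+\varepsilon\|x\|^2$. Hence $x_\varepsilon\to x$ weakly as $\varepsilon\to0$. Apply Theorem 4.2 and Lemma 4.1. $\square$

**Remark 4.5.** Example 7.5 of [2] has a step function $c$. If $c$ has $k$ jumps, the first bound of Theorem 4.2 holds with $q+k$ in place of $q$. To see this, use the cell averages of $c$ in (P$_n$), cut $[0,T]$ also at the jumps, and discard the cells containing them. Lemmas 3.1 and 3.2 require constant data only between the two nodes being compared.

## 5. Examples

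In this section $B=I$ and $c>0$. We verify optimality by the usual sufficient conditions.

**Proposition 5.1.** *Let $Q$ be positive semidefinite, let $x$ be feasible, and put $z=c+K\int_0^tx$. Suppose that bounded functions $w,\mu\ge0$ satisfy*

$$
\nabla f(x)+w-\mu=p:=\int_t^TK'w,\qquad w\cdot(z-x)=\mu\cdot x=0.
$$

*Then $x$ is optimal. More precisely, every feasible $\hat x$, with $\hat z=c+K\int_0^t\hat x$, satisfies*

$$
J(\hat x)-J(x)=\int_0^T\Big[\tfrac12(\hat x-x)'Q(\hat x-x)+w\cdot(\hat z-\hat x)+\mu\cdot\hat x\Big]dt. \tag{13}
$$

**Proof.** Expand $f$ about $x$ and use $\int p\cdot(\hat x-x)=\int w\cdot(\hat z-z)$. $\square$

**Example 5.2.** *For all $N$, $\kappa>0$ and $T>0$, there is a box problem whose solution has at least $3^{N-1}$ arcs.*

Let $r=N-1$. Define affine functions of $(X,x_1,\dots,x_r)$ by

$$g_1=3X-1,\qquad g_{k+1}=3g_k+2-6x_k.$$

For $\eta>0$, let

$$
F=\tfrac12X^2+\tfrac12\sum_{k=1}^r\eta^k(x_k-g_k)^2,
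$$

which is strictly convex. Consider the finite dimensional program

$$
\text{minimize }\ F+PX-\sum_kp_kx_k\quad\text{subject to }\ X\ge Z,\ \ 0\le x_k\le z_k. \tag{14}
$$

Let $W$ and $w_k$ be the multipliers of $X\ge Z$ and $x_k\le z_k$. When all $z_k>0$, the solution and these multipliers are locally Lipschitz functions of $(Z,z,P,p)$.

First take $z_k=1$, $P=p_k=0$ and $|Z|\le1$. The solutions stay bounded as $\eta\to0$, and

$$\partial_XF=X+O(\eta),\qquad\partial_{x_k}F=\eta^k(x_k-g_k+O(\eta)).$$

In the limit, therefore, $X=\max\{Z,0\}$ and $x_k=\operatorname{clip}g_k$, where clip is the projection onto $[0,1]$. Thus $g_{k+1}=\phi(g_k)$, with $\phi(g)=3g+2-6\operatorname{clip}g$.

The function $\phi$ maps each of the intervals $(-1,0)$, $(0,1)$, $(1,2)$ affinely onto $(-1,2)$. So each of the $3^r$ ways of placing $g_1,\dots,g_r$ in these intervals occurs for some $Z\in(0,1)$. For $Z=-1$, the limit is $X=0$, $x_k=0$.

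Fix $\eta$ so small that two properties hold. First, all $3^r$ patterns of active bounds on $x_1,\dots,x_r$ occur in (14), with strict complementarity, for suitable values $Z\in(0,1)$. Second, $W=w_k=0$ when $Z=-1$.

Now let the parameters of (14) evolve for $0\le\tau\le2$ according to

$$
\frac{dZ}{d\tau}=1-\varepsilon X,\qquad\frac{dz_k}{d\tau}=-\varepsilon x_k,\qquad\frac{dP}{d\tau}=\varepsilon W,\qquad\frac{dp_k}{d\tau}=\varepsilon w_k,
$$

starting from $Z=-1$, $z_k=1$, $P=p_k=0$. For $\varepsilon=0$ we have $Z=\tau-1$, and the other parameters are constant. By continuous dependence, each of the $3^r$ patterns occurs on an open interval when $\varepsilon>0$ is small. We may also assume that $1-\varepsilon X>0$, $z_k>0$ and $2\varepsilon/\kappa\le T$.

Put $t=\varepsilon(2-\tau)/\kappa$ and

$$
x_0=1-\varepsilon X,\qquad z_0=1-\varepsilon Z,\qquad w_0=W/\varepsilon,\qquad p_0=P/\varepsilon,
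$$
$$
f(x_0,\dots,x_r)=F\big((1-x_0)/\varepsilon,x_1,\dots,x_r\big).
$$

Then $\dot z=\kappa x$ and $\dot p=-\kappa w$. The KKT conditions of (14) become the pointwise conditions of Proposition 5.1.

At $t=2\varepsilon/\kappa$ we have $p=w=0$. Keep $x$ and $\mu$ constant afterwards, with $p=w=0$. The upper bounds still hold because $z$ is nondecreasing. With $c=z(0)>0$, Proposition 5.1 shows that $x$ is optimal. It has $3^{N-1}$ different active sets on open intervals, so $\nu(x)\ge3^{N-1}$.

**Example 5.3.** *For all $N$, $\kappa>0$ and $T>0$, there is a box problem whose solution is bounded away from zero and has exactly $2^N$ arcs.*

Let $H$ be unit lower triangular, with $H_{kj}=2^{k-j+1}$ for $j<k$. Put $\gamma_k=2^{k-1}$ and $\xi^0_k(\tau)=1+\gamma_k(\tau-1)$. Consider the complementarity problem

$$
s=\xi^0(\tau)+H\hat w,\qquad s,\hat w\ge0,\qquad s\cdot\hat w=0.
$$

Its solution is determined by $\zeta=s-\hat w$, which satisfies $\zeta_1=\tau$ and

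$$\zeta_{k+1}=2\zeta_k+4\hat w_k-1=2|\zeta_k|-1.$$

So all $2^N$ strict sign patterns of $\zeta$ occur for $\tau\in(-1,1)$.

Let $\Pi$ be the symmetric matrix with $\Pi_{kj}=H_{kj}\eta^{-j}$ for $j\le k$, and let $\Theta=\operatorname{diag}(\eta^j)$. As $\eta\to0$, we have $\Pi\Theta\to H$ and $\Theta^{1/2}\Pi\Theta^{1/2}\to I$. All principal submatrices of $H$ are invertible. Hence, for a small fixed $\eta$, the matrix $\Pi$ is positive definite and the problem

$$
s=\xi+\Pi w,\qquad s,w\ge0,\qquad s\cdot w=0
$$

still has all $2^N$ strictly complementary patterns along $\xi=\xi^0(\tau)$, $-1<\tau<1$. Its solution $(s(\xi),w(\xi))$ is Lipschitz in $\xi$.

Solve

$$
\xi_{\tau\tau}=-\varepsilon^2\Pi w(\xi),\qquad\xi(1)=\xi^0(1),\qquad\xi_\tau(1)=\gamma .
$$

For $\tau\ge1$ the solution is $\xi^0$, with $w=0$. On $[-1,1]$ it converges to $\xi^0$ in $C^1$ as $\varepsilon\to0$. Take $\varepsilon$ small, with $2\varepsilon/\kappa\le T$. Put $\tau=-1+\kappa t/\varepsilon$ and

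$$
Q=\Pi^{-1},\qquad a=-Q\gamma/\varepsilon,
$$
$$
x=\xi_\tau/\varepsilon-\Pi w,\qquad z=\xi_\tau/\varepsilon+\xi,\qquad p=Q(\xi_\tau-\gamma)/\varepsilon.
$$

Direct calculation gives $z-x=s$, $\dot z=\kappa x$, $\dot p=-\kappa w$, $p(T)=0$ and $Qx+a+w=p$. For small $\varepsilon$, the function $x$ is bounded away from zero and all $2^N$ patterns occur on open intervals. Take $c=z(0)>0$. Proposition 5.1, with $\mu=0$, shows that $x$ is optimal. Thus $\nu(x)\ge2^N$, and Theorem 4.3 gives equality.

**Example 5.4.** *Hypothesis (H2) cannot be dropped. For $N=7$, $T=1$, $B=I$ and a fixed kernel with entries $0$ and $1$, the active set can change arbitrarily often.*

Let $K_{14}=K_{25}=K_{36}=1$, with all other entries zero. For $M\ge1$, take $c=(1+\frac1{4M},1,1,3,3,3,3)'$. For $i=1,2,3$ put

$$r_i=x_{i+3}-1-M(x_{i+1}-x_{i+2}),$$

where $i+1$ and $i+2$ are read cyclically in $\{1,2,3\}$. Consider first the convex cost

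$$f_0=\sum_{i=1}^3\big(\tfrac12r_i^2-x_i\big).$$

Define $z_1,z_2,z_3$ by

$$
\dot z_i=2-t+M(z_{i+1}-z_{i+2}),\qquad z_i(0)=c_i,
$$

and set $x_i=z_i$, $x_{i+3}=\dot z_i$ and $x_7=0$. The component of $(z_1,z_2,z_3)$ orthogonal to $(1,1,1)$ rotates with angular velocity $\sqrt3M$. Its norm is at most $1/(4M)$, so $0<x_{i+3}<3$ and $x$ is feasible.

We have $r_i=1-t$, and Proposition 5.1 applies with $w=(1,1,1,0,0,0,0)'$ and $\mu=0$. By (13), every minimizer for $f_0$ has $r_i=1-t$ and has its first three upper bounds active. Its first six components are therefore the ones just defined.

Now use the strictly convex cost

$$
f_\eta=f_0+\tfrac\eta2\big[(x_7-x_1+x_2)^2+x_1^2+x_2^2+x_3^2\big],
$$

with solution $x^\eta$. The feasible set is bounded, so every weak cluster point of $x^\eta$ as $\eta\to0$ is a minimizer for $f_0$. Hence $x_1^\eta-x_2^\eta$ converges weakly to $z_1-z_2$, which is a nonzero sinusoid of frequency $\sqrt3M$.

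The variable $x_7$ enters only its own bounds, so $x^\eta_7$ is the projection of $x_1^\eta-x_2^\eta$ onto $[0,3]$. Take $\eta$ small. On each maximal interval where $z_1-z_2$ has a fixed sign, $x_1^\eta-x_2^\eta$ takes that sign on a set of positive measure. The constraint $x_7\ge0$ therefore changes between active and inactive at least $M/2-1$ times, and $M$ is arbitrary.

## 6. Final Considerations

For the $N$-dimensional version of the constant data examples in [2], Theorem 4.2 and Example 5.2 place the largest number of arcs between $3^{N-1}$ and $\lceil16\kappa T\rceil3^N$. Theorem 4.3 and Example 5.3 give the exact value $2^N$ for solutions bounded away from zero. By Theorem 3.4, the trapezoidal solutions consist of pieces of the corresponding form, and the bound on their number does not depend on the mesh.

We have not settled two questions.

1. Can the factor $\lceil16|\kappa|T\rceil$ be removed when static constraints become active?
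2. Is there a bound independent of the cost when $B=I$ and $K$ is diagonal with distinct entries? Our argument uses the fact that each slack and multiplier is interpolated in a two dimensional space, and this fails when there are several rates.
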